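# The Exact Regret of Monotone Dual Averaging and the Critical Dimension for the Choice of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the regret of Dual Averaging, for $\alpha$-Hölder rewards on a $Q$-regular compact metric space, can be lowered by the choice of regularizer, learning rates and reference measure. We consider all *monotone* algorithms, which play a density that is a nondecreasing function of the cumulative reward. The function may depend arbitrarily on the past. For every fixed regular measure, we show that their optimal regret is $\Delta\sqrt{(Q/\alpha)\,T\log T}+o(\sqrt T)$, where $2\Delta$ is the largest oscillation of a reward. Hedge attains this value. We then optimize over all reference measures and find a critical dimension: the optimal regret has order $\sqrt T$ if $Q<2\alpha$, and order $\sqrt{T\log T}$ if $Q\ge 2\alpha$. Finally, we give one explicit reward sequence on the interval that is asymptotically worst-case for the whole class, and show that rewards of rank two force the full $N$-expert regret.

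## 1 Introduction

Dual Averaging makes it possible to minimize regret without convexity. One fixes a measure on the action set and plays the density that maximizes cumulative reward minus a regularizer (Krichene et al., 2015; Héliou et al., 2020; Negrea et al., 2021). For Hölder rewards on a $Q$-regular space, Balandat et al. (2016) prove an upper bound of order $\sqrt{T\log T}$ for the entropy regularizer, and a lower bound of order $\sqrt T$ for all algorithms. They leave open how the measure should be chosen and what a worst-case reward sequence looks like.

The gap cannot be closed by a better lower bound for all algorithms. The rate $\sqrt T$ is attainable by chaining (Cesa-Bianchi and Lugosi, 1999; Cesa-Bianchi et al., 2017) and, for Lipschitz rewards in Euclidean space, by a perturbed leader (Suggala and Netrapalli, 2020). Could a better potential, adaptive tuning or a better measure attain it as well? We show that for a fixed regular measure, neither the potential nor the tuning saves even a constant multiple of $\sqrt T$. A suitable measure can remove the logarithm, but only if $Q<2\alpha$.

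The closest earlier results are lower bounds for particular families of algorithms. Gravin et al. (2017) find the exact constant of Hedge for an even number of experts with constant or decreasing learning rates. They prove $2/3$ of that bound for arbitrary schedules drawn in advance. Fan et al. (2025) show that Hedge with any constant rate loses a square-root-logarithmic factor on $m$-sets. Johnson et al. (2025) show that no fixed separable regularizer is anytime optimal on $\ell_p$-balls with $p>2$. Our lower bounds allow the whole regularizer to be redesigned from the data in every round. They cover non-separable rearrangement-invariant regularizers, and our second theorem covers every reference measure.

Section 2 introduces monotone algorithms and determines their regret for a regular measure. Section 3 optimizes over the measure, and Section 4 contains two examples. The proofs are collected in Appendix B.

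## 2 Monotone Algorithms on Compact Metric Spaces

### 2.1 Preliminaries

Let $(S,d)$ be a compact metric space with diameter $D_S$ and open balls $B(s,r)$.

**Assumption 1.** The rewards satisfy $|u_t|\le M$ and $|u_t(s)-u_t(s')|\le C_\alpha d(s,s')^\alpha$, where $M,C_\alpha>0$ and $0<\alpha\le1$.

**Assumption 2.** There are $Q,r_0,c_0,C_0>0$ and a Borel probability measure $\mu$ such that $c_0r^Q\le\mu(B(s,r))\le C_0r^Q$ for all $s\in S$ and $r\le r_0$.

Write $\Delta=\min(M,C_\alpha D_S^\alpha/2)$ and $U_t=\sum_{\tau\le t}u_\tau$. Given a Borel probability measure $\nu$ on $S$, the learner chooses a $\nu$-density $x_t$ and earns $\langle u_t,x_t\rangle=\int u_tx_t\,d\nu$. Its regret is
$$\mathcal R_T=\max_{s\in S}U_T(s)-\sum_{t=1}^T\langle u_t,x_t\rangle .$$

**Definition (Monotone Algorithm).** An algorithm is *$\nu$-monotone* if $x_t=F_t(U_{t-1})$ for a nondecreasing function $F_t:\mathbb R\to[0,\infty]$, which may depend on $T$ and on $u_1,\dots,u_{t-1}$. We denote by $V_T(\nu)$ the infimum of the worst-case regret over these algorithms.

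**Example 1 ($f$-Divergences).** Dual Averaging with an $\omega$-potential $\phi$ plays $\phi(\eta_tU_{t-1}+\lambda_t)_+$, where $\lambda_t$ is a normalizing scalar. It is monotone however $\phi$ and $\eta_t$ are selected. So are AdaHedge (de Rooij et al., 2014), NormalHedge (Chaudhuri et al., 2009), and adaptive mixtures of monotone algorithms.

**Example 2 (Rearrangement-Invariant Regularizers).** Let $\nu$ be nonatomic, let $h$ take equal values on equidistributed densities, and suppose that $\langle U,x\rangle-h(x)$ has a unique maximizer $x$. By Ryff (1970), $U$ is almost everywhere a nondecreasing function of some uniformly distributed $\xi:S\to[0,1]$. The Hardy–Littlewood inequality and uniqueness force $x$ to be nondecreasing in every such $\xi$. We may reflect $\xi$ within any interval on which $U$ is constant, so $x$ is constant there. Hence $x$ is a nondecreasing function of $U$.

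### 2.2 The Exact Regret for a Regular Measure

**Theorem 1 (Optimality of Hedge).** *Under Assumptions 1 and 2,*
$$V_T(\mu)=\Delta\sqrt{\frac Q\alpha\,T\,\bigl(\log T+O(\log\log T)\bigr)}=\Delta\sqrt{\frac Q\alpha\,T\log T}+o(\sqrt T).$$
*Entropy Dual Averaging with a constant learning rate attains this bound.*

The upper bound is the usual analysis of Hedge, so the content of the theorem is the lower bound. The adversary builds two copies of a Gaussian reward profile near two diametrically opposite points. It moves them apart by a random walk, and then brings them back together while widening both. Gaussian integration by parts shows that no superlevel set of the cumulative reward gains appreciably from the second move. The maximum therefore grows as it would for independent experts, while the learner earns almost nothing.

## 3 Optimizing over the Reference Measure

The leading term in Theorem 1 is the same for all regular measures. We now let the measure be arbitrary and depend on the horizon.

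**Theorem 2 (Critical Dimension).** *Under Assumptions 1 and 2, with the infimum taken over all Borel probability measures on $S$,*
$$\inf_\nu V_T(\nu)=\begin{cases}\Theta(\sqrt T)&\text{if }Q<2\alpha,\\[2pt] \Theta(\sqrt{T\log T})&\text{if }Q\ge2\alpha.\end{cases}$$
*If $Q<2\alpha$, the rate is attained by a $Q$-regular measure whose regularity constants depend on $T$.*

On an interval, the logarithm can thus be removed exactly when $\alpha>1/2$. It cannot be removed for Lipschitz rewards on a square or on an $L$-shaped planar domain.

The threshold has the following origin. A very uneven measure orders the actions. The adversary can then raise a later action to the level of an earlier one at almost no benefit to the learner, much as with branching experts (Gofer et al., 2013). The learner must therefore compete with every path that moves forward through the order, and these paths become too rich at $Q=2\alpha$. In the critical case we adapt the tent-function refinement used by Dudley (1982) for lower layers and by Shor (1986) for up-right matchings.

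**Remark.** The adversaries in both theorems are oblivious, so the lower bounds also hold in expectation for randomized monotone algorithms. The algorithm for $Q<2\alpha$ chooses $F_t$ from the data, and we do not claim that a fixed potential suffices. We do not determine the constants in Theorem 2.

## 4 Examples

### 4.1 A Single Worst-Case Sequence on the Interval

Let $S=[-1,1]$ carry the uniform measure, and let $M=C_\alpha=\alpha=1$. Theorem 1 gives the value $\sqrt{T\log T}+o(\sqrt T)$. Put
$$W_t(r)=\sqrt{2t\log\frac{2e}{1-r+t^{-1/2}\log t}},\qquad a_t=1-\frac2{\log t}.$$
Fix a large even $t_0$, and let $U_t(s)=(t/t_0)W_{t_0}(|s|)$ for $t\le t_0$. For even $t\ge t_0$, let
$$U_t(s)=W_t(|s|),\qquad U_{t+1}(s)=W_t(|s|)+a_ts .$$

**Proposition 3.** *The rewards $u_t=U_t-U_{t-1}$ are $1$-Lipschitz. If each density $x_t$ is a Borel function of $U_{t-1}$, then $\mathcal R_T\ge\sqrt{T\log T}-C\sqrt T$ for all $T$, with an absolute constant $C$.*

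Adding constants puts the rewards in $[-1,1]$. The densities need not be monotone, and may be chosen with knowledge of the entire sequence. In contrast, the even mixture of the two endpoints has regret at most $1$ at all times.

### 4.2 Expert Advice with Rewards of Rank Two

For $N$ experts with rewards in $[-1,1]$, Hedge guarantees regret $\sqrt{2T\log N}$. If the reward matrix has rank $k$, regret $O(k\sqrt T)$ is possible (Hazan et al., 2016). To leading order, monotone algorithms gain nothing from this structure.

**Proposition 4.** *Let $N$ be large and $T\ge(\log N)^{10}$. Every algorithm that is monotone for the uniform measure on $N$ experts has regret at least $\sqrt{2T(\log N-C\log\log N)}$ on some reward matrix of rank at most two with entries in $[-1,1]$.*

## Appendix A. Normalization and Standard Facts

Replace $d$ by $\min(C_\alpha d^\alpha/\Delta,2)$ and divide the rewards by $\Delta$. Adding constants to rewards affects neither regret nor monotonicity. We may therefore assume that $S$ has diameter $2$, that the rewards are all $1$-Lipschitz functions, and that, with new constants,
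$$c_0r^q\le\mu(B(s,r))\le C_0r^q\quad(0<r\le2),\qquad q=Q/\alpha.$$
Throughout, $T$ is large, and $c,C>0$ denote constants depending at most on $q,c_0,C_0$. We fix points $a_+,a_-$ at distance $2$, and write $\operatorname{osc}f=\max f-\min f$.

Besides the inequalities of Hoeffding and Kolmogorov, we use the following facts.

- A sum of $n$ independent uniform signs has mean absolute value in $[\sqrt{n/2},\sqrt n]$.
- The time that a simple random walk takes from $0$ to $\pm h$ has mean $h^2$ and variance at most $h^4$.
- A standard normal variable $Z$ with density $\varphi$ satisfies $\varphi(y)\le(y+1/y)\mathbb P(Z\ge y)$ for $y>0$.
- A real Lipschitz function on a subset of $S$ extends to $S$ with the same constant.
- A sum of nonnegative $\Lambda$-Lipschitz functions that are positive on disjoint sets equals their maximum, and so is $\Lambda$-Lipschitz.

## Appendix B. Proofs of the Results in the Main Part

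### Proof of Theorem 1

For the upper bound, let $r=(T\log T)^{-1/2}$, $L=\log(1/(c_0r^q))$ and $\eta=\sqrt{2L/T}$, and play $x_t\propto e^{\eta U_{t-1}}$. Restricting the integral to a ball around a maximizer, and then using Hoeffding's lemma, gives
$$\max U_T-Tr-\frac L\eta\le\frac1\eta\log\int e^{\eta U_T}d\mu\le\sum_t\langle u_t,x_t\rangle+\frac{\eta T}2 .$$
Thus $\mathcal R_T\le\sqrt{2TL}+\sqrt{T/\log T}$, as required.

The lower bound uses two lemmas, in which all constants are absolute. Let $g$ be large and $\epsilon=g/\lceil g^{10}\rceil\le g^{-9}$. Let $Z$ be standard normal and $K$ an independent uniform sign. Obtain $Y$ by clipping $Z$ to $[-g,g]$ and rounding down to a multiple of $\epsilon$. For each value $y$ of $Y$, put $p_y=\mathbb P(Y=y)/2$. Note that $p_y\ge\epsilon\varphi(g)/2$.

**Lemma 5.** *If $0\le\theta\le g^{-5}$ and $E=\{Y+\theta K\ge\lambda\}$, then $\mathbb E[(\theta Y-K)\mathbf 1_E]\le Cg^{-8}\,\mathbb P(E)$.*

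*Proof.* If $\lambda+\theta>g$, then $K=1$ on $E$ and the left side is nonpositive. Assume that $\lambda+\theta\le g$, and let $\pi=\mathbb P(Z\ge\lambda+\epsilon)$. Then $\mathbb P(E)\ge\pi/2$.

On $[\lambda-1/g,\lambda+1/g]$ we have $\varphi\le Cg\pi$ and $|\varphi'|\le Cg^2\pi$. This is clear for $\lambda\le2$. For $2<\lambda\le g$ it follows from the normal tail bound, because $\varphi$ varies by a bounded factor on the interval.

For $E'=\{Z+\theta K\ge\lambda\}$, direct integration gives
$$2\,\mathbb E[(\theta Z-K)\mathbf 1_{E'}]=\theta\varphi(\lambda-\theta)+\theta\varphi(\lambda+\theta)-\int_{\lambda-\theta}^{\lambda+\theta}\varphi\;\le\; C\theta^2g^2\pi\le Cg^{-8}\pi .$$
On $\{Z\ge-g\}$ we have $Y\le Z$, and hence
$$(\theta Y-K)\mathbf 1_E\le(\theta Z-K)\mathbf 1_{E'}+2\cdot\mathbf 1_{E'\setminus E}.$$
There $E'\setminus E$ implies $0\le Z-(\lambda-\theta K)<\epsilon$, an event of probability at most $Cg\epsilon\pi\le Cg^{-8}\pi$.

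It remains to treat $\{Z<-g\}$. If $\lambda\ge0$, this event meets neither $E$ nor $E'$. If $\lambda<0$, then $\pi\ge1/3$, and the event contributes at most $\mathbb E[(2+|Z|)\mathbf 1_{Z<-g}]\le Cg^{-8}$ in absolute value to each expectation. ∎

**Lemma 6.** *Let $\nu$ be a probability measure on a compact metric space, let $m>0$, and let $\Lambda\ge1$ be an integer with $\sqrt T\ge12\Lambda g^9$. Suppose that there are $\Lambda$-Lipschitz functions $\psi_{y,k}$ with values in $[0,1]$, indexed by the values of $(Y,K)$ and positive on disjoint sets, such that*
$$mp_y\le\nu(\psi_{y,k}=1)\le\nu(\psi_{y,k}>0)\le(1+\epsilon)mp_y.\tag{1}$$
*Suppose also that a $(1-g^{-2})^{-1}$-Lipschitz function $v$ with values in $[-1,1]$ equals $k$ wherever $\psi_{y,k}>0$. Then every $\nu$-monotone algorithm has regret at least $(g-C/g)\sqrt T$ on some sequence of $1$-Lipschitz rewards.*

*Proof.* We use $(1-g^{-2})^{-1}$-Lipschitz rewards, since rescaling them only changes $C$. Let $\psi=\sum\psi_{y,k}$ and $G=\sum y\,\psi_{y,k}$. The cumulative reward will always have the form
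$$U=\sigma G+zv-b(1-\psi),\qquad b\ge g\sigma\ge0.$$
Set
$$\beta=\frac1{4\Lambda},\qquad b_0=\Bigl\lceil\frac{\sqrt T}g\Bigr\rceil,\qquad h=\Bigl\lfloor\frac{\sqrt T}{g^7}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac{(1-2g^{-2})T}{h^2}\Bigr\rfloor .$$
The adversary first plays $\beta(G/g-1+\psi)$ for $b_0/\beta$ rounds. The learner earns at most $b_0$, and afterwards $\sigma\ge\sqrt T/g^2$. The adversary then repeats the following cycle $n$ times, after which it plays $0$.

1. *Walk.* Play $\pm v$ with independent uniform signs until $|z|=h$.
2. *Return.* Until $z=0$, play $\beta(\theta G-\operatorname{sgn}(z)v-1+\psi)$, where $\theta=|z|/\sigma$ is updated in every round.

We have $\theta\le g^{-5}$, so $b\ge g\sigma$ is preserved. All rewards lie in $[-1,1]$. The initial and return rewards are $1$-Lipschitz, because $\theta G+\psi=\sum(1+\theta y)\psi_{y,k}$ is $2\Lambda$-Lipschitz for $0\le\theta\le1/g$.

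*The learner's reward.* Walk rounds contribute zero in expectation. Consider a return round with reward $u$, and assume by symmetry that $z>0$. Where $\psi=0$ we have $u\le0$. On $\{\psi_{y,k}=1\}$ the reward is $\beta(\theta y-k)$, and the density is $x_{y,k}=F_t(\sigma(y+\theta k))$. On $\{\psi_{y,k}>0\}$ we have
$$U=zk-b+(\sigma y+b)\psi_{y,k}\le\sigma(y+\theta k),$$
so the density is at most $x_{y,k}$. Since $|u|\le3\beta$, condition (1) yields
$$\langle u,x_t\rangle\le\beta\sum_{y,k}mp_yx_{y,k}\,(\theta y-k+3\epsilon).$$
The array $x_{y,k}$ is a nonnegative combination of indicators of sets $\{y+\theta k\ge\lambda\}$, and $\sum mp_yx_{y,k}\le1$. Lemma 5 therefore gives $\langle u,x_t\rangle\le C\beta g^{-8}$. There are at most $nh/\beta$ return rounds, and $nh\le T/h\le2g^7\sqrt T$. The learner's total expected reward is thus at most $C\sqrt T/g$.

*The best action.* At all times $\max U\ge g\sigma\ge0$. Each walk increases $\sigma^2+z^2$ by $h^2$. A return round replaces $(\sigma,|z|)$ by $(\sigma+\beta|z|/\sigma,\,|z|-\beta)$, which does not decrease $\sigma^2+z^2$. After $n$ cycles, therefore, $\sigma^2\ge nh^2\ge(1-3g^{-2})T$.

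The initial and return rounds number at most $4\Lambda(b_0+nh)\le T/g^2$. By Chebyshev's inequality, the walks take more than $(1-g^{-2})T$ rounds with probability at most $nh^4g^4/T^2\le g^{-10}$. Stopping the construction at time $T$ thus gives $\mathbb E\max U_T\ge(g-C/g)\sqrt T$. ∎

We apply Lemma 6 to $\mu$ with
$$g^2=q\log T-A\log\log T,\qquad\Lambda=\lfloor\sqrt T/(12g^9)\rfloor,\qquad\delta=g^{-2},$$
where $A$ is a large constant. Let $v$ be $(1-d(\cdot,a_+))/(1-\delta)$ clipped to $[-1,1]$. It equals $\pm1$ on $B(a_\pm,\delta)$.

Let $n_0=\lceil3\cdot2^qC_0/(c_0\epsilon)\rceil$ and $r=2n_0/\Lambda\le T^{-1/2}(\log T)^C$. Choose a maximal $2r$-separated subset of $B(a_+,\delta/2)$. It has at least $c(\delta/r)^q$ points, and their $r$-balls are disjoint subsets of $B(a_+,\delta)$.

For each of these points $s$, split $B(s,r)\setminus B(s,r/2)$ into $n_0$ annuli of width $1/\Lambda$. One of them, with inner radius $\rho$, has measure at most $C_0r^q/n_0\le(\epsilon/3)\mu(B(s,\rho))$. Take the $\Lambda$-Lipschitz radial bump that equals $1$ on $B(s,\rho)$ and vanishes outside $B(s,\rho+1/\Lambda)$.

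The inner balls $B(s,\rho)$ have total measure at least $m:=c\delta^q$. Moreover, $mp_y\ge T^{-q/2}(\log T)^{A/2-C}$. For large $A$, each inner ball therefore has measure at most $\epsilon mp_y/3$ for every $y$. Since $\sum_yp_y=1/2$, we can greedily form disjoint groups of bumps whose inner balls have total measure in $[mp_y,(1+\epsilon/3)mp_y]$. The sums $\psi_{y,+1}$ of these groups satisfy (1). The same construction near $a_-$ gives $\psi_{y,-1}$, and Lemma 6 completes the proof. ∎

### Proof of Theorem 2 for $q<2$

Rewards $\pm(1-d(\cdot,a_+))$ with independent uniform signs force expected regret at least $\sqrt{T/2}$, as in Balandat et al. (2016). For the upper bound, we construct a perturbed leader (Kalai and Vempala, 2005) whose perturbation increases along a fixed order. We then realize it as a monotone algorithm.

Choose $J$ with $2^{-J}\le T^{-1/2}$, and nested maximal $2^{-j}$-separated sets $N_j$ for $0\le j\le J$. Form a tree by attaching each point of $N_j$ to a nearest point of $N_{j-1}$, and $N_0$ to a root. Then $|N_j|\le C2^{jq}$ and every node has at most $C$ children. The leaves below a node of level $j-1$ have diameter at most $D_j=2^{3-j}$.

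Number each level from left to right in a planar drawing of the tree. Let $s_1,\dots,s_N$ be the leaves, and let $k_j(s)$ be the number of the level-$j$ ancestor of $s$. With independent $\xi_{j,k}$ uniform on $[0,1]$, define
$$\zeta(s)=\sum_{j=0}^J\beta_j\bigl(2k_j(s)+\xi_{j,k_j(s)}\bigr),\qquad\beta_j=\sqrt T\,2^{-j(1+q/2)}.$$
Then $\zeta(s_{i+1})\ge\zeta(s_i)+\beta_J$, and $0\le\zeta\le C\sqrt T$ because $q<2$. Let $\hat s_t$ be the almost surely unique leaf that maximizes $U_{t-1}-\zeta$. The usual be-the-leader induction gives
$$\sum_tu_t(\hat s_{t+1})\ge\max_iU_T(s_i)-\max\zeta\ge\max_SU_T-C\sqrt T.$$

Suppose that $\hat s_t$ and $\hat s_{t+1}$ lie below distinct level-$j$ children $e$ and $e'$ of a node $a$. Let $H_e$ and $H_{e'}$ be the maxima of $U_{t-1}-\zeta$ below these children. Then $0\le H_e-H_{e'}\le D_j$. Also, the best leaf not below $e'$ lies below $e$. Call this last event $E_{e,e'}$.

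Neither $H_e$ nor $E_{e,e'}$ depends on the variable $\xi$ attached to $e'$. Given the other variables, $H_{e'}$ is uniform on an interval of length $\beta_j$. So the situation has probability at most $\mathbb P(E_{e,e'})D_j/\beta_j$. On $E_{e,e'}$ the leaf $\hat s_t$ lies below $a$, and hence these events have total probability at most $C$ at each level. It follows that
$$\mathbb E[u_t(\hat s_{t+1})-u_t(\hat s_t)]\le C\sum_jD_j^2/\beta_j\le C/\sqrt T.$$
Playing $\hat s_t$ therefore has expected regret $O(\sqrt T)$.

Now let $\gamma=2^{-J}$, $r=\min(\beta_J/(3T),\gamma)$ and
$$\nu\propto\sum_{i=1}^N\gamma^i\mu(\,\cdot\mid B(s_i,r))+\gamma^{N+1}\mu .$$
Its $\mu$-density is bounded above and away from zero, so $\nu$ is regular. If $\hat s_t=s_i$, then $U_{t-1}(s_l)\le U_{t-1}(s_i)-\beta_J$ for all $l<i$. The set
$$E_t=\{U_{t-1}\ge U_{t-1}(\hat s_t)-\beta_J/2\}$$
thus contains $B(s_i,r)$ and misses $B(s_l,r)$ for $l<i$. Consequently $\nu(\cdot\mid E_t)\ge(1-\gamma)\mu(\cdot\mid B(s_i,r))$.

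The density $x_t=\mathbb E_\xi[\mathbf 1_{E_t}/\nu(E_t)]$ is a nondecreasing function of $U_{t-1}$. It earns at least $\mathbb E\,u_t(\hat s_t)-3\gamma$, so its regret is $O(\sqrt T)$. ∎

### Proof of Theorem 2 for $q\ge2$

The upper bound follows from Theorem 1. For the lower bound, fix any $\nu$. Let $L=\log T$ and $r=T^{-1/(30q)}$, and let $X$ be a maximal $4r$-separated set. It has $N=\Theta(T^{1/30})$ points, and
$$|\{i\in X:d(i,s)\le\rho\}|\le C(1+N\rho^q).\tag{2}$$
If $\nu(B(i,r/2))=0$ for some $i\in X$, the constant reward $(r/2-d(\cdot,i))_+$ forces regret $Tr/2$, which suffices. So assume that all these balls have positive measure.

Let $\Lambda=2N^2/r\le T^{1/10}$, and let $\rho_l=r/2+l/\Lambda$ for $0\le l\le N^2$. For $l<N^2$, the *$l$-th bump* at $i$ is the $\Lambda$-Lipschitz radial function that equals $1$ on its *core* $B(i,\rho_l)$ and $0$ outside its *support* $B(i,\rho_{l+1})$.

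Once a bump $\psi_i$ is assigned to each point of $A\subset X$, we write $\underline\nu(A)$ and $\overline\nu(A)$ for the total measures of the cores and of the supports. A *$\kappa$-chain* is a sequence of disjoint nonempty sets $A_1,A_2,\ldots\subset X$ with $\overline\nu(A_{l+1})\le\kappa\,\underline\nu(A_l)$.

**Step 1: the learner competes with all paths along a chain.**

**Lemma 7.** *Let $(A_l)$ be a $\kappa$-chain with $\kappa\le1/2$. Take at most $T/2$ independent, symmetrically distributed, $1$-Lipschitz random functions on $X$, each with finitely many realizations. Split them into $n\le N$ consecutive blocks with sums $f_1,\dots,f_n$. Then*
$$2V_T(\nu)\ge\mathbb E\max_{l_1\le\dots\le l_n}\sum_b\min_{A_{l_b}}f_b-2\kappa\sum_b\mathbb E\operatorname{osc}f_b-1 .$$

*Proof.* Extend each function to be constant on every $B(i,r)$, which makes it $2$-Lipschitz, and then extend it to $S$. Replacing the extension $\operatorname{Ext}(f)$ by $(\operatorname{Ext}(f)-\operatorname{Ext}(-f))/2$ keeps the distribution symmetric. The adversary plays these extensions, from which the learner earns zero in expectation. Halving all rewards at the end accounts for the factor $2$.

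Define $H_0=0$ and
$$H_b(l)=\max_{l'\le l}\Bigl(H_{b-1}(l')+\min_{A_{l'}}f_b\Bigr).$$
After block $b$, the adversary inserts rounds that bring every core of every $A_l$ to cumulative reward at least $H_b(l)$. By induction, and since $H_{b-1}$ is nondecreasing, the deficit $e_i\ge0$ of each core is at most $\operatorname{osc}f_b$. The adversary plays $\sum_ie_i\psi_i$ in $\lceil\Lambda\operatorname{osc}f_b\rceil$ equal installments, each of which is $1$-Lipschitz.

If some point of $A_l$ has a positive deficit, the maximum defining $H_b(l)$ is attained at an index $l'<l$. Throughout the inserted rounds, $U\ge H_b(l)$ on the cores of $A_{l'}$. Meanwhile $U\le H_b(l)$ on the supports being raised in $A_l$, because on $B(i,r)$ the function $U$ is a constant plus a nonnegative multiple of $\psi_i$.

By monotonicity, the learner's mass on these supports is at most $\kappa^{l-l'}$ times its mass on the cores of $A_{l'}$. Summing over $l$, its mass on all raised supports is at most $\kappa/(1-\kappa)\le2\kappa$. It thus earns at most $2\kappa\operatorname{osc}f_b$ in the inserted rounds. At the end, $\max U\ge\max_lH_n(l)$, which is the maximum in the statement.

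The construction always takes at most $T^2$ rounds. It takes at most $T$ unless some $\operatorname{osc}f_b$ exceeds $T^{2/3}$. By Hoeffding's inequality, this has probability at most $2N^3e^{-T^{1/3}/4}$. Let the learner play $\nu$ after time $T$, and pad a shorter sequence with zeros. One round changes the regret by at most $4$, so stopping at $T$ costs at most $1$ in expectation. ∎

**Lemma 8.** *Let $A_1,\dots,A_{2k}$ be a $\frac18$-chain, let $d_j=\operatorname{dist}(A_{2j-1},A_{2j})$, and let $\Sigma=\sum_jd_j^2$. Then $V_T(\nu)\ge c\sqrt{T\Sigma}-1$.*

*Proof.* Let block $j$ consist of $\lfloor Td_j^2/(2\Sigma)\rfloor$ copies of $d_j/2-\min(\operatorname{dist}(\cdot,A_{2j-1}),d_j)$, multiplied by independent uniform signs. The block is nonempty, since $d_j\ge4r$ and $\Sigma\le2N$. If its signs sum to $z_j$, then one of $A_{2j-1},A_{2j}$ collects $|z_j|d_j/2$, and $\operatorname{osc}f_j=|z_j|d_j$. Lemma 7 gives
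$$2V_T(\nu)+1\ge\tfrac14\sum_jd_j\,\mathbb E|z_j|\ge c\sqrt{T\Sigma}.\qquad\blacksquare$$

**Step 2: sorting the points by mass.** Let $R=\lfloor N^{1/6}\rfloor$. We show that either the desired bound holds, or we have the following property.

> $(\ast)$ There is an ordered list of disjoint subsets of $X$, called groups, each with at most $2R^4$ points and together with at least $N/8$ points. Any choice of one point per group is a $(2/R)$-chain of singletons.

Call $i$ *tame* if $\nu(B(i,\rho_{l+1}))\le2\nu(B(i,\rho_l))$ for some $l<N^2$, and *wild* otherwise.

Suppose that at least $N/2$ points are wild. For $p=1,2,\dots$, choose an unused wild point $i_p$ that minimizes $\nu(B(i,\rho_{pN}))$, and assign it the bump with index $(p-1)N$. Then
$$\overline\nu(i_p)\le2^{1-N}\nu(B(i_p,\rho_{pN}))\le2^{1-N}\underline\nu(i_{p+1}).$$
These points, taken in reverse order as singleton groups, satisfy $(\ast)$.

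Otherwise at least $N/2$ points are tame. Assign them bumps with $\overline\nu(i)\le2\underline\nu(i)$, and sort them into classes $W_e=\{i:R^{e-1}<\underline\nu(i)\le R^e\}$ for $e\in\mathbb Z$. Keep the classes of one parity, containing at least $N/4$ points in total, and order them by decreasing $e$. If the classes with fewer than $2R^4$ points contain at least $N/8$ points, they satisfy $(\ast)$. So assume that the other classes, which we call large, contain at least $N/8$ points.

For a large class $W_e$, let $\rho=c(|W_e|/N)^{1/q}$. By (2), we can take $c$ so small that no ball of radius $2\rho$ contains more than half of $W_e$. Then $W_e$ contains sets $P,P'$ at distance at least $\rho$, each with at least $R^2$ points. To see this, take a maximal $\rho$-separated subset of $W_e$. If it has at least $2R^2$ points, split it in two. If not, some $B(s,\rho)$ contains at least $R^2$ points of $W_e$, and we take $P=W_e\cap B(s,\rho)$ and $P'=W_e\setminus B(s,2\rho)$.

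Let $k\ge cL$ be the largest integer with $4\cdot32^{2k}\le R$. Both $P$ and $P'$ have core mass at least $R^{e+1}$, and each point has core mass at most $R^e$. For $l=1,\dots,2k$ we can therefore pick disjoint subsets, alternately from $P$ and $P'$, with core mass in $[32^lR^e,2\cdot32^lR^e]$.

List the subsets from all large classes by decreasing $e$, and then by decreasing $l$. They form a $\frac18$-chain. Since $q\ge2$,
$$\Sigma\ge ck\sum_{e\text{ large}}(|W_e|/N)^{2/q}\ge ck\sum_{e\text{ large}}|W_e|/N\ge cL.$$
Lemma 8 gives the desired bound. From now on we assume $(\ast)$.

**Step 3: a parametrization of the order.** Partition $[0,4]$ into consecutive intervals, one per group, with lengths proportional to the group sizes. On each interval, let $\gamma$ equal a uniformly random point of the group, independently across groups. Treating pairs from the same group and from different groups separately, (2) gives
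$$\mathbb E\operatorname{Leb}\{(z,z'):d(\gamma(z),\gamma(z'))\le\rho\}\le C(R^4/N+\rho^q)\le C\rho^2\quad(1/R\le\rho\le2).\tag{3}$$

Suppose that $\sum_id(\gamma(z_i),\gamma(z_{i+1}))^2>2L$ for some realization of $\gamma$ and some increasing sequence $(z_i)$. After deleting repeated values, either the odd or the even consecutive pairs form a chain with $\Sigma>L$, and Lemma 8 applies. We may thus assume that this never happens. Integrating over arithmetic progressions then gives
$$\int_0^{4-a}d(\gamma(z),\gamma(z+a))^2\,dz\le2La\quad(0<a<4).\tag{4}$$

**Step 4: a tree of candidate positions.** Let $m$ be the least even integer exceeding $L^9$, and let $J$ be maximal with $n:=m^J\le R$. Then $J=\Theta(L/\log L)$. For $0\le j<J$ and $1\le b\le n$, put
$$\epsilon=\frac1{4\sqrt J},\qquad\delta_j=m^{-j},\qquad\tau_j(y)=\operatorname{dist}(y,\delta_j\mathbb Z),\qquad y_b=\frac{b-1/2}n .$$
Independently draw $z_0$ uniformly from $[1,2]$ and each $\theta_j$ uniformly from $[0,1]$. For a block $b$ and a word $w=(w_0,\dots,w_{j-1})\in\{\pm1\}^j$ with $j\le J$, define
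$$z_w=z_0+y_b+\epsilon\sum_{i<j}w_i\theta_i\tau_i(y_b),\qquad s_w=\gamma(z_w).$$
For $j<J$, let $w+$ and $w-$ be the two extensions of $w$, and let $D_w=d(s_{w+},s_{w-})$. Call $w$ *good* if
$$d(s_w,s_{w\pm})\le L^2\sqrt{\delta_j}\qquad\text{and}\qquad D_w\ge L^{-2}\sqrt{\delta_j}.$$

Fix $w$ and let $b$ be uniformly random. By (4), averaging over $z_0$ and Markov's inequality, the first condition fails with probability at most $4L^{-3}$.

Given $b$, the pair $(z_{w-},z_{w+})$ is independent of $\gamma$ and has density at most $1/(2\epsilon\tau_j(y_b))$. Also $\mathbb P(\tau_j(y_b)\le\lambda\delta_j)\le4\lambda$ for all $\lambda>0$. Taking $\lambda=\rho/\sqrt{\epsilon\delta_j}$ and using (3), we get
$$\mathbb P(D_w\le\rho)\le C\rho/\sqrt{\epsilon\delta_j}\quad(1/R\le\rho\le2).$$
Set $h_j=c_1\sqrt{\epsilon\delta_j}$ for a sufficiently small constant $c_1\le1/2$. Since $h_j\ge L^{-2}\sqrt{\delta_j}\ge1/R$, we conclude that
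$$\mathbb P(w\text{ is not good})\le CL^{-7/4},\qquad\mathbb P(D_w<4h_j)\le\tfrac1{10}.\tag{5}$$

**Step 5: the rewards.** Fix a block $b$. Call $w$ *live* if it and all its prefixes are good. For a live word of length $j$, put
$$a_w=\min(h_j,D_w/4),\qquad\phi_{w\pm}(s)=\min\bigl(a_w,(2a_w-d(s,s_{w\pm}))_+\bigr).$$
The functions $\phi_{w+}$ and $\phi_{w-}$ are positive on disjoint sets. Suppose that an extension $w'\in\{w+,w-\}$ is live. Then $a_{w'}\le a_w/2$, and $\phi_{w'\pm}$ are positive only within distance $2L^2\sqrt{\delta_{j+1}}\le a_w/2$ of $s_{w'}$.

Summing over all these functions, we claim that
$$\sum_\phi|\phi(s)-\phi(s')|\le8\,d(s,s').\tag{6}$$
Indeed, the functions with $\phi(s)>\phi(s')$ are positive at $s$, so their supports are nested. If there is only one, it contributes at most $d(s,s')$. Otherwise, let the outermost have height $a$. Then $s$ is within $a/2$ of its center and $s'$ is farther than $a$ from it. The total contribution is therefore at most $2a\le4d(s,s')$. Exchanging $s$ and $s'$ proves (6).

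Let $g_{b,j}=\sum(\phi_{w+}-\phi_{w-})$, summed over live words of length $j$. Then $|g_{b,j}|\le h_j$. If all proper prefixes $w|j$ of a word $w\in\{\pm1\}^J$ are good, the nesting gives
$$g_{b,j}(s_w)=w_j\,a_{w|j}\quad(0\le j<J).\tag{7}$$
Use $n$ blocks of $\lfloor T/(2n)\rfloor$ rounds, and let $T'$ be their total length. In round $t$ of block $b$, take the function $\frac18\sum_j\xi_{t,j}g_{b,j}$, where the $\xi_{t,j}$ are independent uniform signs. It is $1$-Lipschitz by (6).

**Step 6: a profitable path.** Split $[0,1]$ into intervals of length $\delta_j$. On each such interval $I$, let $\sigma_j$ be the sign of the sum of $\xi_{t,j}$ over the blocks with $y_b\in I$. Break ties by independent fair coins. For $t$ in block $b$, symmetry gives
$$\mathbb E[\xi_{t,j}\mid\sigma_0,\dots,\sigma_{J-1}]=\beta_j\sigma_j(y_b)\quad\text{with a constant }\beta_j\ge(2T'\delta_j)^{-1/2}.\tag{8}$$

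Let $\pi_0(y)=z_0+y$. Inductively, $\pi_j$ is affine on each of the intervals of length $\delta_j$, because $m$ is even. On such an interval, set $\pi_{j+1}=\pi_j+\epsilon\sigma_j\theta_j\tau_j$ if the slope of $\pi_j$ is at least $\epsilon$, and $\pi_{j+1}=\pi_j$ otherwise. Then $\pi_J$ is continuous and nondecreasing. So $s_b^*=\gamma(\pi_J(y_b))$ moves forward along the chain of values of $\gamma$.

For each $b$, the word $w=(\sigma_j(y_b))_{j<J}$ is uniform and independent of $(\gamma,z_0,\theta)$. We have $s_b^*=s_w$ unless one of the partial sums $1+\epsilon\sum_{i<j}w_i\theta_i\tau_i'(y_b)$ falls below $\epsilon$. By Kolmogorov's inequality, this has probability at most $J\epsilon^2/(1-\epsilon)^2\le1/9$.

Now let $b$ be uniformly random and fix $j$. By (5) and (7), the variable $\sigma_j(y_b)g_{b,j}(s_b^*)$ equals $h_j$ with probability at least
$$1-\tfrac19-\tfrac1{10}-CJL^{-7/4}\ge\tfrac34.$$
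It is always at least $-h_j$, so its mean is at least $h_j/2$. The path depends on the $\xi_{t,j}$ only through the $\sigma_j$. Hence (8) yields
$$\mathbb E\sum_bf_b(s_b^*)\ge\frac{T'}{16}\sum_j\beta_jh_j\ge cJ\sqrt{\epsilon T}\ge cJ^{3/4}\sqrt T .$$

Finally, $\sum_jh_j\le1$ gives $\mathbb E\operatorname{osc}f_b\le\sqrt{T/n}$. With $\kappa=2/R$, the oscillation term in Lemma 7 is thus at most $4\sqrt{T/R}$. Applying that lemma for each value of $(\gamma,z_0,\theta)$ and averaging, we obtain
$$V_T(\nu)\ge c\sqrt T\,(L/\log L)^{3/4}\ge c\sqrt{T\log T}.\qquad\blacksquare$$

### Proof of Proposition 3

Write $W_t(r)=\sqrt{2t\ell}$, where $1\le\ell\le\log t$ and $0\le\partial_t\ell\le1/(2t)$. Differentiating in $r$ gives
$$W_t'=\frac t{2eW_t}\,e^{W_t^2/(2t)},\qquad\sqrt{t/8}\le W_t'\le\frac t{\log t}.\tag{9}$$
Moreover, $\partial_t\log W_t'=\frac1{2t}+(1-\frac1{2\ell})\partial_t\ell\in[0,1/t]$. Hence $0\le W_{t+2}'-W_t'\le2/\log t$, and all rewards are $1$-Lipschitz. We also have $W_{t+2}-W_t=W_t/t+O(t^{-1/2})$, uniformly in $r$.

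Let $t\ge t_0$ be even and let $s$ be uniform on $S$. By symmetry, $\mathbb E[u_{t+1}\mid U_t]=0$. We claim that $\mathbb E[u_{t+2}\mid U_{t+1}]\le Ct^{-1/2}$. Write $W=W_t$ and $a=a_t$. The function $U_{t+1}$ decreases on $[-1,0]$ and increases on $[0,1]$.

A level above $U_{t+1}(-1)$ is attained at a single point $r$, with $W(1)-W(r)\le2$. By (9), $r=1-O(t^{-1/2})$, and so $u_{t+2}(r)<0$.

Almost every other level is attained at two points $r_+$ and $-r_-$, with
$$W(r_-)-W(r_+)=a(r_++r_-)\le2.$$
Thus $r_--r_+=O(t^{-1/2})$. The conditional probabilities $p_\pm$ of the two points are proportional to $1/(W'(r_\pm)\pm a)$. By (9),
$$\log\frac{p_+}{p_-}=\frac{W(r_-)^2-W(r_+)^2}{2t}+O(t^{-1/2})=\frac{2ar_+W(r_+)}t+O(t^{-1/2}).$$
Since $p_+-p_-=\tanh(\frac12\log(p_+/p_-))$, the conditional mean of $s$ is $ar_+^2W(r_+)/t+O(t^{-1/2})$. That of $u_{t+2}$ is therefore
$$(1-a^2r_+^2)\sqrt{2\ell/t}+O(t^{-1/2}),$$
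with $\ell$ evaluated at $r_+$. Here $1-a^2r_+^2\le2(1-r_+)+4/\log t$, and $(1-r_+)\sqrt\ell$ is bounded. This proves the claim.

Densities that are functions of the cumulative reward thus earn at most $C\sqrt T$ in total. The result follows because $W_t(1)\ge\sqrt{t\log t}-C\sqrt t$. ∎

### Proof of Proposition 4

Place the experts at mutual distance $2$. Take $\Lambda=1$ and $g^2=2\log N-A\log\log N$, with $A$ so large that $Np_y\ge3/\epsilon$ for all $y$. Partition the experts into groups indexed by $(y,k)$, whose sizes are $Np_y$ rounded up or down. Let $\psi_{y,k}$ be the indicator of a group, and let $v=k$ on it.

Condition (1) holds with $m=1-\epsilon/3$, and $\sqrt T\ge12g^9$. Lemma 6 gives the stated regret. Since $\psi\equiv1$, every reward in its proof is a linear combination of $G$ and $v$ with values in $[-1,1]$. ∎
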